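\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gm}{\gamma_{\mathrm{mix}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dv}{\operatorname{div}}

\title{Exact Mixing Rate of Stochastic Gradient Descent\\ with State-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a minimum, the noise covariance of stochastic gradient descent (SGD) is a quadratic function of the parameters. The power-law dynamic models this effect and has a heavy-tailed stationary distribution. However, the speed at which this distribution is approached is known exactly only in one-dimensional or isotropic cases. In this work, we determine it for an arbitrary Hessian. We prove that the exponential rate of convergence in total variation is the median of three numbers: the decay rate of the mean, and the best decay rates of the moments of the Jacobian of order at most one and at most two. The formula holds at every stable learning rate, both for the power-law dynamic and for SGD itself on least squares with Gaussian label noise. Next, for the power-law dynamic with scalar signal-to-noise ratio, we prove that every square-integrable eigenfunction of the generator is a polynomial. This gives the sharp anisotropic Poincar\'e inequality for generalized Cauchy measures. Finally, we show that this dynamic outpaces the Langevin dynamic by an unbounded factor along a flat direction exactly when its stationary distribution has no mean.
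\end{abstract}

\section{Introduction}

Most deep networks are trained by stochastic gradient descent (SGD). With a constant learning rate, SGD does not settle at a point. It approaches a stationary distribution, and many explanations of its generalization are statements about that distribution. Such statements describe a training run only after the run has forgotten its initialization, so it is important to know how long this takes.

If the gradient noise has constant covariance, the answer is classical. In a quadratic basin, the Langevin dynamic relaxes at the rate $h_1$, the smallest eigenvalue of the Hessian, whatever the noise level. Meng et al.\ \cite{meng} observed that the covariance is in fact quadratic in the state. They proposed the \emph{power-law dynamic} and proved a generalization bound for its heavy-tailed stationary distribution. For finite times, their Appendix 7.1 suggests a power-law density whose center follows the gradient flow. That formula cannot describe a run started from a point, because such a run has all moments finite at every finite time. The heavy tail has to be built up gradually, and this may be the slowest part of the relaxation.

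In this work, we ask how fast the multivariate power-law dynamic reaches its stationary distribution, and whether state-dependent noise helps or hurts. First, we find the exact exponential rate in total variation. It is the median of three quantities that depend only on the multiplicative part of the noise. The proof needs neither reversibility nor a small learning rate, and it also covers discrete SGD on least squares.

Second, we study the main model of \cite{meng}, in which the signal-to-noise ratio of the Hessian is a scalar $\kappa$. For an isotropic Hessian, its generator is a well-studied operator whose spectrum is computed with spherical harmonics. This tool is lost for a general Hessian. We use a Fourier transform and a dilation identity to show that all eigenfunctions are still polynomials, and we deduce the spectral gap for all Hessians and all admissible $\kappa$.

Finally, we compare this model with the Langevin dynamic. When the stationary variance is finite, it never mixes faster. When the stationary distribution has no mean, it can mix much faster, at a rate whose dependence on $h_1$ approaches $\sqrt{h_1}$.

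In summary, we contribute: (1) a formula for the mixing rate, with matching upper and lower bounds (Theorem \ref{thm:rate}); (2) the eigenfunctions, essential spectrum and sharp Poincar\'e constant of the anisotropic power-law dynamic (Theorem \ref{thm:spec}); (3) the threshold and the order of noise-induced acceleration (Theorem \ref{thm:acc}).

\section{Background}

We consider the loss $L(w)=\frac12w^THw$ on $\R^d$, so the minimum is at the origin. The eigenvalues of $H$ are $0<h_1\le\dots\le h_d$, and $\eta$ is the learning rate. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\tau\|_{\TV}=\sup_{|f|\le1}|\tau f|$ for a measure $\tau$.

\textbf{Power-law Dynamic} This is the It\^o equation
\begin{equation}\label{eq:pld}
dw_t=-Hw_t\,dt+\sqrt{\eta C(w_t)}\,dB_t,\qquad C(w)=\Sigma_g(1+w^T\Sigma_Hw),
\end{equation}
with $\Sigma_g,\Sigma_H$ positive definite \cite[Appendix 7.2]{meng}. We do not assume that $H,\Sigma_g,\Sigma_H$ commute.

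\textbf{SGD on Least Squares} Each step draws $b$ fresh inputs $x_i$ with $\E xx^T=H$, and independent label errors $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. The update is
\begin{equation}\label{eq:sgd}
w\leftarrow(I-\eta\tilde H)w+\frac\eta b\sum_{i=1}^b\varepsilon_ix_i,\qquad \tilde H=\frac1b\sum_{i=1}^bx_ix_i^T.
\end{equation}
We assume that $x$ has a bounded density and finite moments of all orders.

\begin{definition}
For a transition kernel $P^t$ with stationary distribution $\mu$, let $D_t=\sup_{|w|\le1}\|P^t(w,\cdot)-\mu\|_{\TV}$. The mixing rate is $\gm=-\lim_{t\to\infty}t^{-1}\log D_t$, when the limit exists.
\end{definition}

Since $D_t$ is non-increasing, it is enough to consider integer times.

\subsection{Related Work}

Heavy tails of affine recursions go back to Kesten \cite{kesten}. For SGD and its diffusion models, the tail-index is studied in \cite{gsz,jiao}, and escaping times are studied in \cite{meng,mori,rhee}.

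Most convergence results couple two runs through the same noise \cite{df,ddb,li}. For Eq.~\ref{eq:pld}, Chen et al.\ \cite{chen} obtain Wasserstein contraction for small $\eta$. For least squares with isotropic Gaussian inputs, G\"urb\"uzbalaban et al.\ \cite{gsz} obtain it whenever the tail-index exceeds one. Guivarc'h and Le Page \cite{glp} prove that affine recursions have a spectral gap on suitable function spaces. These results bound the rate from one side. Merad and Ga\"iffas \cite{merad} prove geometric convergence of SGD in total variation. They note that general estimates of the factor are far worse than the expected value $1-\eta h_1$, and they approach this value under additional conditions.

Exact rates are known in the presence of symmetry. The one-dimensional spectrum is due to Wong \cite{wong}; see also \cite{cmy}. For isotropic $H$, the generator of Section \ref{sec:spec} is the linearized fast diffusion operator, whose spectrum was computed by Denzler and McCann \cite{dm} and Bonforte et al.\ \cite{bdgv}. The corresponding Poincar\'e inequality is treated in \cite{bl,bjm,huguet}. These are the results closest to Theorem \ref{thm:spec}. To our knowledge, the sharp constant was not known for anisotropic $H$.

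We borrow several ideas. The cancellation in Lemma \ref{lem:cancel} is the one behind Zolotarev's ideal metrics \cite{rr}. The alignment step in Lemma \ref{lem:lower} follows Feng \cite{feng}. The description of moment Lyapunov exponents as eigenvalues on the sphere is from \cite{aop}. A similar optimization over a restricted range of moments governs subcritical branching processes in a random environment \cite{gkv}.

\section{Mixing Rate of SGD and Power-law Dynamic}

In this section, we put both dynamics in a common form (Section 3.1) and give their mixing rate (Section 3.2). All proofs are in the Appendix.

\subsection{A Common Noise Structure}

Let $(M_n,\Gamma_n)$ be i.i.d.\ copies of a pair $(M,\Gamma)$ of $d\times d$ matrices with $\Gamma\succeq0$. Let $Z_n$ be i.i.d.\ standard Gaussian vectors independent of the pairs, and consider
\begin{equation}\label{eq:rec}
w_n=M_nw_{n-1}+\Gamma_n^{1/2}Z_n.
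\end{equation}
Given the pairs, $w_n$ has distribution $\mathcal N(\Pi_nw_0,G_n)$. Here $\Pi_n=M_n\cdots M_1$ is the Jacobian of $w_n$ with respect to $w_0$, and $G_n=M_nG_{n-1}M_n^T+\Gamma_n$ with $G_0=0$.

\begin{assumption}\label{ass}
(A1) $M$ is almost surely invertible, $\E\|M\|^3<\infty$ and $\E\|\Gamma\|<\infty$.
(A2) $\Pb(u^TMv\ne0)>0$ for all non-zero $u,v$.
(A3) For some $m$, $G_m$ is almost surely invertible and $\E\|G_m^{-1/2}\Pi_m\|^2<\infty$.
\end{assumption}

\begin{proposition}\label{prop:check}
For every $\eta>0$, the power-law dynamic (Eq.~\ref{eq:pld}) at integer times and SGD (Eq.~\ref{eq:sgd}) have, in distribution, the form of Eq.~\ref{eq:rec} and satisfy Assumption \ref{ass}. The mean $\E M$ is $e^{-H}$ and $I-\eta H$, respectively.
\end{proposition}

\subsection{The Exact Rate}

We define the decay rates of the moments and of the mean of the Jacobian,
\[
\gamma(p)=-\lim_{n\to\infty}\frac1n\log\E\|\Pi_n\|^p,\qquad
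\bar\gamma=-\lim_{n\to\infty}\frac1n\log\|(\E M)^n\|,
\]
and we put
\[
\gamma_1^*=\max_{0\le p\le1}\gamma(p),\qquad\gamma_2^*=\max_{0\le p\le2}\gamma(p).
\]
The number $\bar\gamma$ is the rate of the noiseless dynamic. It equals $h_1$ for Eq.~\ref{eq:pld} and $-\log\|I-\eta H\|$ for Eq.~\ref{eq:sgd}. We call the dynamic \emph{stable} if $\gamma_2^*>0$. This is equivalent to the usual condition that the top Lyapunov exponent of $\Pi_n$ is negative, and it allows arbitrarily heavy power-law tails.

\begin{theorem}\label{thm:rate}
A stable dynamic satisfying Assumption \ref{ass} has a unique stationary distribution $\mu$. Its mixing rate exists and equals
\begin{equation}\label{eq:median}
\gm=\operatorname{median}\{\gamma_1^*,\ \bar\gamma,\ \gamma_2^*\}.
\end{equation}
Moreover, for each $\epsilon>0$ there is $C_\epsilon$ such that $\|P^n(w,\cdot)-\mu\|_{\TV}\le C_\epsilon(1+|w|^2)e^{-(\gm-\epsilon)n}$ for all $w$ and $n$.
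\end{theorem}

The three numbers have the following roles. (1) Two runs with the same noise differ by $\Pi_n(w_0-w_0')$, and this coupling gives the rate $\gamma_1^*$. (2) The distributions can merge faster than the runs, because first-order effects average out. What remains of them is the mean, which decays at the rate $\bar\gamma$. (3) Second-order effects do not average out, so the rate never exceeds $\gamma_2^*$. When the maximum defining $\gamma_2^*$ is attained below $p=2$, this limit comes from rare runs whose Jacobian has not contracted at all.

\begin{corollary}\label{cor:sgd}
If $\gamma(2)\ge\bar\gamma>0$, then $\gm=\bar\gamma$. In particular, if $\eta\,\E\tilde H^2\preceq H$, then SGD (Eq.~\ref{eq:sgd}) satisfies
\[
\lim_{n\to\infty}D_n^{1/n}=1-\eta h_1.
\]
\end{corollary}

\textbf{Remark:} Under this standard step size condition, SGD mixes at exactly the speed at which gradient descent converges, as expected in \cite{merad}. The Wasserstein-$p$ bound of \cite{gsz} has the rate $\gamma(p)/p\le\gamma(1)$. For example, with standard Gaussian inputs and $\eta=b/(d+b+1)$, its factor per step for $p=2$ is $\sqrt{1-\eta}$, while the factor in total variation is $1-\eta$.

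\section{Spectrum of Power-law Dynamic}\label{sec:spec}

In this section and the next, $d\ge2$ and the signal-to-noise ratio is a scalar $\kappa$, as in \cite[Section 3.3]{meng}. This means $\Sigma_g=\sigma_gI$ and $\Sigma_H=H/(\eta\kappa\sigma_g)$. After dividing $w$ by $\sqrt{\eta\kappa\sigma_g}$, the generator is
\begin{equation}\label{eq:gen}
\A=\frac{1+q}{2\kappa}\Delta-Hw\cdot\nabla=\frac{(1+q)^{\kappa+1}}{2\kappa}\dv\big((1+q)^{-\kappa}\nabla\,\cdot\,\big),\qquad q(w)=w^THw.
\end{equation}
We assume that
\[
\alpha:=2\kappa+2-d>0.
\]
Then $\A$ is symmetric with respect to the probability measure $\mu\propto(1+q)^{-\kappa-1}dw$, whose $p$-th moment is finite exactly for $p<\alpha$. We call $\alpha$ the tail-index.

\textbf{Remark:} The Fokker--Planck equation in \cite{meng} is in divergence form and gives the exponent $\kappa$ in place of $\kappa+1$. Its generator is $(\kappa-1)/\kappa$ times Eq.~\ref{eq:gen} with parameter $\kappa-1$, so our results cover both conventions.

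On the unit sphere $\Sp$, define for $s\in\R$
\begin{equation}\label{eq:theta}
\theta(s)=\frac1{2\kappa}\min_{g\ne0}\frac{\int_{\Sp}q^{-\kappa}\,(|\nabla_{\Sp}g|^2+sg^2)}{\int_{\Sp}q^{-\kappa-1}g^2}.
\end{equation}

\begin{theorem}\label{thm:spec}
For every positive definite $H$ and every $\alpha>0$, the operator $-\A$ on $L^2(\mu)$ has the following properties.
\begin{enumerate}
\item[(1)] Its eigenfunctions span exactly the polynomials of degree less than $\alpha/2$.
\item[(2)] Its essential spectrum is $[\lambda_c,\infty)$, where $\lambda_c=\theta(\alpha^2/4)>0$.
\item[(3)] We have $\gamma(p)=\theta(p(\alpha-p))$. The spectral gap equals the mixing rate, and
\begin{equation}\label{eq:gap}
\gm=\begin{cases}\lambda_c,&0<\alpha\le2,\\ \min\{h_1,\lambda_c\},&2<\alpha\le4,\\ \min\{h_1,\lambda_Q\},&\alpha>4,\end{cases}
\end{equation}
where $\lambda_Q=\gamma(2)$ is the unique root below $2h_1$ of $\ \sum_{i=1}^d\frac{h_i}{2h_i-\lambda}=\kappa$.
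\end{enumerate}
\end{theorem}

Part (1) includes the eigenvalues embedded in the essential spectrum. In the variable $x=H^{1/2}w$, part (3) says that $2\kappa\gm$ is the best constant in
\begin{equation}\label{eq:poincare}
2\kappa\gm\operatorname{Var}_{\mu_0}(f)\le\int(1+|x|^2)\,\nabla f^TH\nabla f\,d\mu_0,\qquad\mu_0\propto(1+|x|^2)^{-\kappa-1}dx.
\end{equation}
For $H=I$ we have $\theta(s)=s/(2\kappa)$, and we recover the three constants $\alpha^2/4$, $4\kappa-2d$ and $2\kappa$ of \cite{bdgv,huguet}.

The Hessian enters through an effective dimension $d_H=\sum_ih_i/(2h_i-h_1)$, which lies between $(d+1)/2$ and $d$. If $\kappa\ge d_H$, then $\lambda_Q\ge h_1$, and $\gm=h_1$ by Corollary \ref{cor:sgd}. If $\kappa<d_H$ and $\alpha>4$, the slowest mode is quadratic and $\gm<h_1$.

\section{Mixing Efficiency along a Flat Direction}

In this section, we compare the power-law dynamic with the Langevin dynamic. By Eq.~\ref{eq:gap}, $\gm\le h_1$ whenever the stationary variance is finite. For $\alpha\le2$ the linear eigenfunctions leave $L^2(\mu)$, and this obstruction disappears. The next theorem shows how much can be gained.

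\begin{theorem}\label{thm:acc}
Up to positive factors that depend only on $d$ and $\alpha$,
\[
\gm\asymp\begin{cases}h_1,&\alpha>1,\\ h_1\log(eh_2/h_1),&\alpha=1,\\ h_1^{(1+\alpha)/2}\,h_2^{(1-\alpha)/2},&0<\alpha<1.\end{cases}
\]
\end{theorem}

\begin{table}[h]\centering\footnotesize
\caption{Mixing rates in a quadratic basin. The last column fixes $d$ and $\alpha$.}\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Dynamic}&\textbf{Stationary distribution}&\textbf{Exact rate}&\textbf{Order}\\
\midrule
Langevin&Gaussian&$h_1$&$h_1$\\
Power-law, $\alpha>4$&finite fourth moment&$\min\{h_1,\lambda_Q\}$&$h_1$\\
Power-law, $2<\alpha\le4$&finite variance&$\min\{h_1,\lambda_c\}$&$h_1$\\
Power-law, $1<\alpha\le2$&finite mean&$\lambda_c$&$h_1$\\
Power-law, $\alpha=1$&no mean&$\lambda_c$&$h_1\log(eh_2/h_1)$\\
Power-law, $\alpha<1$&no mean&$\lambda_c$&$h_1(h_2/h_1)^{(1-\alpha)/2}$\\
\bottomrule
\end{tabular}
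\end{table}

\textbf{Comparison with the Langevin dynamic:} Table \ref{tab} collects the rates. (1) At fixed $d$ and $\alpha$, the gain over $h_1$ is unbounded if and only if $\alpha\le1$. As $\alpha\to0$, the exponents approach those of $\sqrt{h_1h_2}$. (2) The gain requires the flattest direction to be isolated, that is, $h_1\ll h_2$. Intuitively, the sharp coordinates make rare large excursions, and each excursion raises the noise in all directions. For $\alpha\le1$, this moves the flat coordinate faster than its own gradient does.

\section{Conclusion}

We determined the exponential rate at which the power-law dynamic and SGD on least squares approach stationarity. For a scalar signal-to-noise ratio, we also found the eigenfunctions and the essential spectrum. Our results assume a globally quadratic loss. The additive noise is conditionally centered Gaussian, so the covariance has no linear term, as in the multivariate model of \cite{meng}. The constant $\lambda_c$ is given as a lowest eigenvalue on the sphere, and we have no elementary formula for it in general. We leave open the case of general additive noise and the subexponential corrections to $D_t$.

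\section{Appendix}

Below, $C$ denotes a finite constant that may change from line to line.

\subsection{Noise Structure of SGD and Power-law Dynamic}

\textit{Proof of Proposition \ref{prop:check}:} We start with the power-law dynamic. Let $S_k$ run over the $d^2$ matrices $\Sigma_g^{1/2}e_ie_j^T\Sigma_H^{1/2}$, so that $\sum_kS_kww^TS_k^T=(w^T\Sigma_Hw)\Sigma_g$. Then Eq.~\ref{eq:pld} has the same generator, and hence the same distribution, as
\[
dw_t=-Hw_t\,dt+\sqrt\eta\sum_kS_kw_t\,dW_t^k+\sqrt\eta\,\Sigma_g^{1/2}dB_t,
\]
where $W$ and $B$ are independent Brownian motions. Let $\Pi_t$ be the matrix solution of this equation without the last term, with $\Pi_0=I$. Both $\Pi_t$ and $\Pi_t^{-1}$ solve linear equations, so $\sup_{t\le1}\|\Pi_t^{\pm1}\|$ has all moments. Variation of constants and conditioning on $W$ give Eq.~\ref{eq:rec} with
\[
M=\Pi_1,\qquad\Gamma=\eta\,\Pi_1\Big(\int_0^1\Pi_t^{-1}\Sigma_g\Pi_t^{-T}dt\Big)\Pi_1^T.
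\]
This proves (A1). It also proves (A3) with $m=1$, since $\|\Gamma^{-1/2}\Pi_1\|\le C\sup_{t\le1}\|\Pi_t\|$. Finally,
\[
u^TMv=u^Te^{-H}v+\sqrt\eta\sum_k\int_0^1u_t^TS_kv_t\,dW^k_t,\qquad u_t=e^{-(1-t)H}u,\quad v_t=\Pi_tv.
\]
So $\E M=e^{-H}$, and $u^TMv$ has variance $\eta\int_0^1(u_t^T\Sigma_gu_t)\,\E(v_t^T\Sigma_Hv_t)\,dt>0$. This gives (A2).

For SGD, we take $M=I-\eta\tilde H$ and $\Gamma=\eta^2\sigma^2\tilde H/b$. Both $\det M$ and $u^TMv$ are non-zero polynomials in the inputs, so they are almost surely non-zero. This gives (A1) and (A2).

For (A3), fix $\xi$ and put $\zeta_m=\xi$ and $\zeta_{j-1}=\zeta_j-\eta\tilde H_j\zeta_j$. Let $V=\sum_{j=1}^m\zeta_j^T\tilde H_j\zeta_j$ and $T=\sum_{j=1}^m\|\tilde H_j\|$. Then $\xi^TG_m\xi=\eta^2\sigma^2V/b$. By Cauchy--Schwarz, $|\zeta_j-\xi|\le\eta\sqrt{TV}$. The triangle inequality now gives $(\sum_j\xi^T\tilde H_j\xi)^{1/2}\le(1+\eta T)\sqrt V$, that is,
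\begin{equation}\label{eq:G}
G_m\succeq\frac{\eta^2\sigma^2}{b^2(1+\eta T)^2}\sum_{i=1}^{mb}x_ix_i^T.
\end{equation}
For a unit vector $u$ and any $R>0$, we have $\Pb(|u^Tx|\le\epsilon)\le C\epsilon R^{d-1}+C/R$. Hence $\Pb(|u^Tx|\le\epsilon)\le C\epsilon^{1/d}$. Let $X$ be the matrix with columns $x_1,\dots,x_d$. The $i$-th row of $X^{-1}$ has norm $1/|u_i^Tx_i|$, where $u_i$ is a unit normal to the other columns. Therefore $\Pb(\lambda_{\min}(XX^T)\le\epsilon)\le C\epsilon^{1/(2d)}$.

If the sum in Eq.~\ref{eq:G} contains $k$ disjoint groups of $d$ inputs, its smallest eigenvalue is at most $\epsilon$ with probability at most $C^k\epsilon^{k/(2d)}$. For $k>4d$, the inverse of this eigenvalue is square-integrable. Since $T$ and $\|\Pi_m\|$ have all moments, Cauchy--Schwarz gives (A3). $\Box$

\subsection{Proof for Mixing Rate}

By submultiplicativity, $\gamma(p)$ exists and $\E\|\Pi_n\|^p\ge e^{-n\gamma(p)}$. By H\"older's inequality, $\gamma$ is concave. For every $R>0$,
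\[
-\log\E\|M\|^p\le\gamma(p)\le p\log R-\log\Pb(\|M^{-1}\|\le R).
\]
So $\gamma$ is finite on $[0,3]$ and continuous on $[0,2]$, with $\gamma(0)=0$. Jensen's inequality gives $\gamma(1)\le\bar\gamma$.

Put $G_\infty=\sum_{j\ge1}(M_1\cdots M_{j-1})\Gamma_j(M_1\cdots M_{j-1})^T$. Reversing the order of the pairs shows that its $n$-th partial sum has the distribution of $G_n$. If $0<p\le2$ and $\gamma(p)>0$, then $\E\|G_\infty\|^{p/2}\le\E\|\Gamma\|^{p/2}\sum_{j\ge0}\E\|\Pi_j\|^p<\infty$. Hence the mixture $\mu=\E\,\mathcal N(0,G_\infty)$ is stationary and symmetric, and it has a finite $p$-th moment. By (A3), $G_\infty$ is almost surely invertible.

For $0<p\le2$ and a bounded function $F$ with bounded continuous gradient, let
\[
[F]_p=\sup_{y,\ z\ne0}|z|^{-p}\big|F(y+z)-F(y)-\mathbf 1_{p>1}\nabla F(y)\cdot z\big|.
\]

\begin{lemma}\label{lem:cancel}
Let $0<p\le2$, and let $\tau$ be a complex measure with $|\tau|_p:=\int(1+|w|^p)\,d|\tau|<\infty$. Suppose that $\tau$ has total mass zero, and also mean zero if $p>1$. Then for every $\epsilon>0$,
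\[
|\tau P^nF|\le[F]_p\,|\tau|_p\,\E\|\Pi_n\|^p,\qquad\|\tau P^n\|_{\TV}\le C_\epsilon|\tau|_p\,e^{-(\gamma(p)-\epsilon)n}.
\]
\end{lemma}

\textit{Proof:} Write $w_n=R_n+\Pi_nw_0$, where $R_n$ is the run started at $0$. The conditions on $\tau$ give
\[
\tau P^nF=\E\int\big(F(R_n+\Pi_nw)-F(R_n)-\mathbf 1_{p>1}\nabla F(R_n)\cdot\Pi_nw\big)\,\tau(dw),
\]
which proves the first bound.

Now let $|f|\le1$. We have $P^mf(w)=\E\,\Phi(G_m^{-1/2}\Pi_mw)$, where the random function $\Phi$ is the convolution of $f(G_m^{1/2}\,\cdot)$ with the standard Gaussian density. This function and its first two derivatives are bounded by absolute constants. So $[\Phi]_p\le C$, and $[P^mf]_p\le C\,\E\|G_m^{-1/2}\Pi_m\|^p\le C$ by (A3). For $n\ge m$, apply the first bound to $F=P^mf$ at time $n-m$. For $n<m$, use $\|\tau P^n\|_{\TV}\le|\tau|_p$. $\Box$

\begin{lemma}\label{lem:lower}
We have $\liminf_nn^{-1}\log D_n\ge-\gamma_2^*$.
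\end{lemma}

\textit{Proof:} We compare characteristic functions at a frequency $\xi_0$ that will depend on $n$. Put $\xi_j=M_j^T\xi_{j-1}$ and $V_n=\sum_{j=1}^n\xi_{j-1}^T\Gamma_j\xi_{j-1}$. The characteristic functions of $P^n(0,\cdot)$ and $\mu$ at $\xi_0$ are $\E e^{-V_n/2}$ and $\hat\mu(\xi_0)=\E e^{-V_\infty/2}$. Since $G_\infty$ is invertible, $1-\hat\mu(\xi)\ge c_0\min\{1,|\xi|^2\}$ for some $c_0>0$. Conditioning on the first $n$ pairs gives
\begin{equation}\label{eq:positive}
D_n\ge\E\big[e^{-V_n/2}(1-\hat\mu(\xi_n))\big]\ge c_0\,\E\big[e^{-V_n/2}\min\{1,|\xi_n|^2\}\big].
\end{equation}
The integrand is non-negative, so we may restrict it to any event.

\emph{Step 1: blocks.} Let $n=k(\ell+1)$, and split time into $k$ blocks of $\ell+1$ steps. The last $\ell$ steps of block $j$ send a vector $\zeta$ to $A_j\zeta$ and add $\zeta^TU_j\zeta$ to $V_n$. The pairs $(A_j,U_j)$ are i.i.d.\ and independent of the first steps of all blocks. By (A1), $\E\|A_1\|^3$ and $\E\|U_1\|$ are finite.

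Let $p$ minimize $\varphi(p)=\E\|A_1\|^p=\E\|\Pi_\ell\|^p$ on $[0,2]$. Then $\varphi(p)\ge e^{-\ell\gamma_2^*}$. We take $\ell$ large, so that $\varphi(p)<1$ by stability, and therefore $p>0$. Tilt the distribution of each pair by the density $\|A_j\|^p/\varphi(p)$. Under the tilted distribution, $\log\|A_j\|$ has mean $a=\varphi'(p)/\varphi(p)$, and $\log^+\|U_j\|$ is integrable by H\"older's inequality. Either $a=0$, or $p=2$ and $a<0$. In both cases $a\le0$ and $pa=2a$.

Put $Y_j=\sum_{i\le j}\log\|A_i\|$ and
\[
E_k=\big\{|Y_j-ja|\le k\ \text{and}\ \|U_j\|\le e^k\ \text{for all }j\le k\big\}.
\]
By the strong law of large numbers, the tilted probability of $E_k$ tends to one. Undoing the tilt gives, for large $k$,
\begin{equation}\label{eq:Ek}
\Pb(E_k)\ge\tfrac12\varphi(p)^ke^{-2ak-2k}.
\end{equation}

\emph{Step 2: alignment.} There is $c\in(0,1)$, independent of $\ell$, such that
\[
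\Pb\big(|u^TM^Tv|\ge c,\ \|M\|\le1/c,\ \|\Gamma\|\le1/c\big)\ge c\quad\text{for all unit vectors }u,v.
\]
Indeed, by (A2) some $c$ works in a neighborhood of each $(u,v)$, and finitely many neighborhoods cover all unit pairs.

Condition on all $(A_j,U_j)$. At the first step of block $j$, we require the displayed event, with $v$ the current direction of $\xi$ and $u$ a top right singular vector of $A_j$. All $k$ requirements hold with conditional probability at least $c^k$. When they do, block $j$ multiplies $|\xi|$ by a factor between $c\|A_j\|$ and $\|A_j\|/c$.

\emph{Step 3: the frequency.} Take $|\xi_0|=c^{k+1}e^{-2k}$, and suppose that $E_k$ and the requirements hold. Since $Y_j\le k$, we have $|\xi|\le ce^{-k}$ at the endpoints of all blocks. Each block then adds at most $e^{-2k}+e^ke^{-2k}$ to $V_n$, so $V_n\le2ke^{-k}\le1$. Also $1\ge|\xi_n|\ge c^{2k+1}e^{ak-3k}$. By Eqs.~\ref{eq:positive} and \ref{eq:Ek},
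\[
D_{k(\ell+1)}\ge\tfrac12c_0c^2e^{-1/2}\big(c^5e^{-8}e^{-\ell\gamma_2^*}\big)^k.
\]
As $D_n$ is non-increasing, $\liminf_nn^{-1}\log D_n\ge(5\log c-8-\ell\gamma_2^*)/(\ell+1)$. Let $\ell\to\infty$. $\Box$

\medskip
\textit{Proof of Theorem \ref{thm:rate}:} Suppose first that $\gamma_1^*=\gamma_2^*$, so that the median is this common value. It equals $\gamma(p)$ for some $p\in(0,1]$. Lemma \ref{lem:cancel} with $\tau=\delta_w-\mu$ gives the upper bound on the distance, and Lemma \ref{lem:lower} gives the lower bound.

Now suppose that $\gamma_1^*<\gamma_2^*=\gamma(p)$, where $p\in(1,2]$. By concavity, $\gamma_1^*=\gamma(1)\le\bar\gamma$, so the median is $\min\{\bar\gamma,\gamma_2^*\}$. Write $\bar M=\E M$, and for $v\in\mathbb C^d$ put
\[
\rho_v=\sum_iv_i(\delta_{e_i}-\delta_0),\qquad\tau_v=\rho_vP-\rho_{\bar Mv}.
\]
The measure $\tau_v$ is linear in $v$, has mass and mean zero, and satisfies $|\tau_v|_p\le C|v|$. By induction,
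\begin{equation}\label{eq:duhamel}
\rho_vP^n=\rho_{\bar M^nv}+\sum_{j<n}\tau_{\bar M^{n-1-j}v}\,P^j.
\end{equation}
Lemma \ref{lem:cancel} gives $\|\rho_vP^n\|_{\TV}\le C_\epsilon|v|\,e^{-(\min\{\bar\gamma,\gamma_2^*\}-\epsilon)n}$. The lemma also applies to $\delta_w-\mu-\rho_w$, which has mass and mean zero. Adding the two estimates proves the upper bound on the distance.

If $\bar\gamma\ge\gamma_2^*$, Lemma \ref{lem:lower} gives the lower bound. Otherwise, choose an eigenvector $\bar Mv=zv$ with $|z|=e^{-\bar\gamma}$ and with $v_i=1$ for some $i$. Test Eq.~\ref{eq:duhamel} against $F_R(w)=R\sin(w_i/R)$, for which $[F_R]_p\le CR^{1-p}$. Since $\gamma(p)>\bar\gamma$, Lemma \ref{lem:cancel} gives
\[
\big|z^{-n}\rho_vP^nF_R-R\sin(1/R)\big|\le CR^{1-p}\sum_{j\ge0}|z|^{-j-1}\E\|\Pi_j\|^p\le CR^{1-p}.
\]
Because $p>1$, we can fix $R$ so large that $|\rho_vP^nF_R|\ge\frac12e^{-\bar\gamma n}$ for all $n$. On the other hand, $|\rho_vP^nF_R|\le CRD_n$. This proves Eq.~\ref{eq:median}. Uniqueness of $\mu$ follows from convergence from every starting point. $\Box$

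\medskip
\textit{Proof of Corollary \ref{cor:sgd}:} If $\gamma(2)\ge\bar\gamma$, then $\gamma(2)\ge\gamma(1)$, and concavity gives $\gamma_1^*=\gamma(1)\le\bar\gamma\le\gamma_2^*$. For SGD, the condition on $\eta$ gives $0\prec\E M^TM\preceq I-\eta H$. Hence $e^{-\gamma(2)}\le1-\eta h_1=e^{-\bar\gamma}$. $\Box$

\subsection{Proof for the Spectrum}

The operator $\A$ is a weighted Laplacian for the complete metric $2\kappa|dw|^2/(1+q)$. Its Dirichlet form is $\mathcal E(f)=\frac1{2\kappa}\int(1+q)|\nabla f|^2d\mu$. We use two standard facts about such operators. First, $\A$ is essentially self-adjoint on $C_c^\infty$ \cite[Section 3.2]{bgl}, so its domain consists of all $f\in L^2(\mu)$ with $\A f\in L^2(\mu)$. Second, the bottom of the essential spectrum of $-\A$ is the limit, as $R\to\infty$, of the infimum of $\mathcal E(f)/\int f^2d\mu$ over $f\in C_c^\infty(\{|w|>R\})$ \cite{persson,dl}. We write $\nu=\alpha/2=\kappa+1-d/2$.

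\begin{lemma}\label{lem:fourier}
Let $f\in L^2(\mu)$ satisfy $\A f=-\lambda f$. On $\R^d\setminus\{0\}$, its Fourier transform $\hat f$ is a function, and $\int_{\xi\ne0}|\xi|^{2\kappa+2}|\hat f|^2d\xi<\infty$.
\end{lemma}

\textit{Proof:} By elliptic regularity, $f$ is smooth. Take a smooth partition of unity $1=\chi_0+\sum_{j\ge1}\chi(2^{-j}\cdot)$, with $\chi_0$ supported in $\{|y|<2\}$ and $\chi$ in $\{1/2<|y|<2\}$. It splits $f$ as $\sum_{j\ge0}f_j$. The sum converges in $L^2(\mu)$, and hence in the space of tempered distributions. Put $F_j(y)=f_j(2^jy)$.

The function $f(2^j\cdot)$ is annihilated by $(4^{-j}+q(y))\Delta-2\kappa Hy\cdot\nabla+2\kappa\lambda$. On $\{1/4<|y|<4\}$, these operators are elliptic with smooth coefficients, uniformly in $j$. Fix an integer $k\ge\kappa+2$. Interior estimates give, for $j\ge1$,
\[
\|F_j\|_{W^{k,2}}\le C\,2^{j\nu}c_j,\qquad c_j^2=\int_{2^{j-2}<|w|<2^{j+2}}|f|^2d\mu.
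\]
With $c_0=1$ and a larger $C$, the bound also holds for $j=0$. Note that $\sum_jc_j^2<\infty$.

For $l\in\mathbb Z$, let $\Omega_l=\{2^{-l}\le|\xi|<2^{1-l}\}$. Since $\hat f_j(\xi)=2^{jd}\hat F_j(2^j\xi)$,
\[
\big\||\xi|^{\kappa+1}\hat f_j\big\|_{L^2(\Omega_l)}=2^{-j\nu}\big\||\zeta|^{\kappa+1}\hat F_j\big\|_{L^2(\Omega_{l-j})}\le Cc_j2^{-|j-l|}.
\]
Here we used $|\zeta|^{\kappa+1}(1+|\zeta|)^{-k}\le\min\{|\zeta|,|\zeta|^{-1}\}$. We sum over $j$. By Young's inequality, the resulting sequence is square-summable in $l$. $\Box$

\medskip
\textit{Proof of Theorem \ref{thm:spec}(1):} Let $f$ be an eigenfunction with eigenvalue $\lambda$. The Fourier transform of $2\kappa\A f$ is
\[
-|\xi|^2\hat f+\dv\big(H\nabla(|\xi|^2\hat f)\big)+2\kappa\dv(H\xi\hat f)
=-|\xi|^2\hat f+\dv\big(|\xi|^2H\nabla\hat f+(2\kappa+2)H\xi\hat f\big).
\]
Therefore $u=|\xi|^{2\kappa+2}\hat f$ satisfies
\begin{equation}\label{eq:dual}
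-\dv\big(|\xi|^{-2\kappa}H\nabla u\big)+|\xi|^{-2\kappa}u=2\kappa\lambda\,|\xi|^{-2\kappa-2}u\qquad\text{on }\R^d\setminus\{0\}.
\end{equation}
In particular, $u$ is smooth there. We treat its real and imaginary parts separately, so we may suppose that $u$ is real. Put
\[
K=\int|\xi|^{-2\kappa}\nabla u^TH\nabla u,\qquad V=\int|\xi|^{-2\kappa}u^2,\qquad N=\int|\xi|^{-2\kappa-2}u^2.
\]
By Lemma \ref{lem:fourier}, $N<\infty$. Under dilations, $K$ and $N$ scale in the same way and $V$ does not. We use this through the classical virial (Pohozaev) argument.

Choose cutoffs $0\le\chi_n\le1$ in $C_c^\infty(\R^d\setminus\{0\})$ that equal $1$ on $\{1/n\le|\xi|\le n\}$ and satisfy $|\nabla\chi_n|\le C/|\xi|$. Testing Eq.~\ref{eq:dual} against $\chi_n^2u$ gives
\[
\int|\xi|^{-2\kappa}\big(|H^{1/2}\nabla(\chi_nu)|^2+\chi_n^2u^2\big)=2\kappa\lambda\int|\xi|^{-2\kappa-2}\chi_n^2u^2+\int|\xi|^{-2\kappa}|H^{1/2}\nabla\chi_n|^2u^2.
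\]
The last integral tends to zero because $N<\infty$. Hence $K$ and $V$ are finite, and
\begin{equation}\label{eq:energy}
K+V=2\kappa\lambda N.
\end{equation}
Next we test against $\chi_n\,\xi\cdot\nabla u$. With $J=\nabla u^TH\nabla u$, we have $H\nabla u\cdot\nabla(\xi\cdot\nabla u)=J+\frac12\xi\cdot\nabla J$. We integrate by parts, using
\[
\dv(|\xi|^{-2\kappa}\xi)=(2-2\nu)|\xi|^{-2\kappa},\qquad\dv(|\xi|^{-2\kappa-2}\xi)=-2\nu|\xi|^{-2\kappa-2}.
\]
The terms containing $\nabla\chi_n$ are bounded by a constant times the part of $K+V+N$ outside $\{1/n\le|\xi|\le n\}$, so they vanish in the limit. We obtain
\[
\nu K+(\nu-1)V=2\kappa\lambda\nu N.
\]
Comparing with Eq.~\ref{eq:energy} gives $V=0$. Thus $\hat f$ is supported at the origin, and $f$ is a polynomial.

A polynomial belongs to $L^2(\mu)$ exactly when its degree is less than $\nu$. These polynomials form a finite-dimensional space that $\A$ preserves. So the space lies in the domain of $\A$, and by symmetry it is spanned by eigenfunctions. $\Box$

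\medskip
\textit{Proof of Theorem \ref{thm:spec}(2):} Let $\A_0=\A-\Delta/(2\kappa)=\frac1{2\kappa}q^{\kappa+1}\dv(q^{-\kappa}\nabla\,\cdot\,)$. In polar coordinates $w=r\omega$, for any complex $p$,
\begin{equation}\label{eq:polar}
-\A_0\big(r^pg(\omega)\big)=r^p\,T_{p(\alpha-p)}g,\qquad T_sg=\frac1{2\kappa}\Big(-q^{\kappa+1}\dv_{\Sp}(q^{-\kappa}\nabla_{\Sp}g)+s\,qg\Big).
\end{equation}
For real $s$, the operator $T_s$ is elliptic and self-adjoint on $L^2(\Sp,q^{-\kappa-1})$. Its lowest eigenvalue is $\theta(s)$. This eigenvalue is simple and has a smooth eigenfunction $g_s>0$. By Eq.~\ref{eq:theta}, $\theta(0)=0$, and the difference quotients of $\theta$ lie between $h_1/(2\kappa)$ and $h_d/(2\kappa)$. So $\theta$ is continuous, strictly increasing and unbounded.

The positive function $F=r^\nu g_{\nu^2}$ satisfies $-\A F=(\lambda_c+O(r^{-2}))F$. For $f\in C_c^\infty(\{|w|>R\})$, integration by parts gives
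\[
\mathcal E(f)=\int\frac{-\A F}{F}f^2d\mu+\frac1{2\kappa}\int(1+q)F^2|\nabla(f/F)|^2d\mu\ge(\lambda_c-CR^{-2})\int f^2d\mu.
\]
Hence there is no essential spectrum below $\lambda_c$.

Given $\lambda\ge\lambda_c$, choose a real $y$ with $\theta(\nu^2+y^2)=\lambda$. For $p=\nu+iy$ we have $p(\alpha-p)=\nu^2+y^2$. Take a non-zero $\chi\in C_c^\infty((1,2))$ and put $f_n=\chi(n^{-1}\log r)\,r^pg_{\nu^2+y^2}$. For $r\ge1$, the measure $r^{2\nu}d\mu$ is comparable to $r^{-1}dr\,d\omega$, so $\int|f_n|^2d\mu\asymp n$. By Eq.~\ref{eq:polar}, $|(\A+\lambda)f_n|\le Cr^\nu/n$ on the support of $f_n$. Thus $\int|(\A+\lambda)f_n|^2d\mu\le C/n$, and $\lambda$ is in the spectrum. The spectrum therefore contains the interval $[\lambda_c,\infty)$, all of whose points are essential. $\Box$

\medskip
\textit{Proof of Theorem \ref{thm:spec}(3):} For $w\ne0$, the process $\Pi_tw$ has generator $\A_0$ and never vanishes. Let $p\ge0$, $s=p(\alpha-p)$ and $F=r^pg_s$. By Eq.~\ref{eq:polar} and It\^o's formula, $e^{\theta(s)t}F(\Pi_tw)$ is a local martingale. It is a martingale because $\Pi_t$ has all moments, uniformly on bounded time intervals. Since $F\asymp|w|^p$, we get $\gamma(p)=\theta(p(\alpha-p))$. Thus $\gamma$ increases up to $p=\nu$, where it equals $\lambda_c>0$, and decreases afterwards. In particular, the dynamic is stable.

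In an eigenbasis of $H$, put
\[
Q(w)=\sum_i\frac{h_i}{2h_i-\lambda_Q}\,w_i^2.
\]
The coefficients are positive and sum to $\kappa$, so $\A_0Q=q-Hw\cdot\nabla Q=-\lambda_QQ$. A positive eigenfunction of $T_{2(\alpha-2)}$ belongs to the lowest eigenvalue. Hence $\lambda_Q=\gamma(2)$.

By parts (1) and (2), the spectral gap is the minimum of $\lambda_c$ and the eigenvalues of non-constant polynomial eigenfunctions of degree $k<\nu$. Degree one occurs when $\nu>1$, and it gives the eigenvalues $h_1,\dots,h_d$. For $2\le k<\nu$, the leading homogeneous part of an eigenfunction is an eigenfunction of $-\A_0$ with the same eigenvalue. By Eq.~\ref{eq:polar}, this eigenvalue is at least $\gamma(k)\ge\gamma(2)$. When $\nu>2$, the value $\gamma(2)<\lambda_c$ is attained by the eigenfunction $Q-1/\lambda_Q$. So the gap is the right side of Eq.~\ref{eq:gap}.

Finally, $\gamma_1^*=\gamma(\min\{1,\nu\})$, $\gamma_2^*=\gamma(\min\{2,\nu\})$ and $\gamma(1)\le\bar\gamma=h_1$. Substituting in Eq.~\ref{eq:median} gives the same expression for $\gm$. $\Box$

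\subsection{Proof for Mixing Efficiency}

\textit{Proof of Theorem \ref{thm:acc}:} All constants here depend only on $d$ and $\alpha$. Since $\mu_0$ in Eq.~\ref{eq:poincare} does not depend on $H$, the rate $\gm$ is monotone in $H$ for the positive semidefinite order, and it is homogeneous of degree one. Comparison with $h_1I$ gives $\gm\ge h_1/C$. Together with Eq.~\ref{eq:gap}, this settles the case $\alpha>2$. From now on $\alpha\le2$, so that $\gm=\lambda_c$. We normalize $h_2=1$ and $h_1=\epsilon^2\le1$, and we work in an eigenbasis of $H$.

\emph{Upper bound.} Take $g=1$ in Eq.~\ref{eq:theta}, and change variables by $\omega\mapsto H^{-1/2}\omega/|H^{-1/2}\omega|$. The Jacobian of this map is $(\det H)^{-1/2}|H^{-1/2}\omega|^{-d}$, so
\[
\lambda_c\le\frac{\nu^2}{2\kappa}\,\frac{\int_{\Sp}(\omega^TH^{-1}\omega)^{\nu-1}}{\int_{\Sp}(\omega^TH^{-1}\omega)^{\nu}}.
\]
The denominator is at least $\epsilon^{-\alpha}\int_{\Sp}|\omega_1|^\alpha$. Since $\nu\le1$, the numerator is at most $\int_{\Sp}(\epsilon^{-2}\omega_1^2+\omega_2^2)^{\nu-1}$. We use polar coordinates for $(\omega_1,\omega_2)$, where the radial factor is integrable because $\nu>0$. Since $\sin^2\phi+\epsilon^2\cos^2\phi\asymp(\epsilon+\phi)^2$ on $[0,\pi/2]$, we obtain
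\[
\lambda_c\le C\epsilon^2\int_0^{\pi/2}(\epsilon+\phi)^{\alpha-2}d\phi.
\]
The right side has order $\epsilon^2$, $\epsilon^2\log(e/\epsilon)$ and $\epsilon^{1+\alpha}$ for $\alpha>1$, $\alpha=1$ and $\alpha<1$, respectively.

\emph{Lower bound.} Only $\alpha\le1$ remains. By monotonicity, we may take $H=\operatorname{diag}(\epsilon^2,1,\dots,1)$. The positive minimizer $g$ in Eq.~\ref{eq:theta} is unique up to scale. By symmetry it depends only on the angle $\phi\in[0,\pi/2]$ between $\omega$ and the first axis. Hence $\lambda_c\asymp\mathcal N/\mathcal D$, where
\[
\mathcal N=\int_0^{\pi/2}(\epsilon+\phi)^{-2\kappa}\phi^{d-2}(g'^2+g^2)\,d\phi,\qquad\mathcal D=\int_0^{\pi/2}(\epsilon+\phi)^{-2\kappa-2}\phi^{d-2}g^2\,d\phi.
\]
On $[\epsilon,\pi/2]$, the two weights are comparable to $\phi^{-\alpha}$ and $\phi^{-\alpha-2}$. On this interval, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
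(g(\phi)-g(\epsilon))^2\le C\phi^{1+\alpha}\mathcal N.
\end{equation}
Put $J_\epsilon=\int_\epsilon^{\pi/2}\phi^{-\alpha}d\phi$. Integrating $g(\epsilon)^2\le2g(\phi)^2+C\phi^{1+\alpha}\mathcal N$ against $\phi^{-\alpha}$ shows that $J_\epsilon\,g(\epsilon)^2\le C\mathcal N$.

By Eq.~\ref{eq:cs}, the interval $[\epsilon,\pi/2]$ contributes at most $C\epsilon^{-1-\alpha}g(\epsilon)^2+C\log(e/\epsilon)\,\mathcal N$ to $\mathcal D$. On $[0,\epsilon]$, the Poincar\'e inequality for functions vanishing on the boundary of a ball in $\R^{d-1}$ gives
\[
\int_0^\epsilon\phi^{d-2}(g-g(\epsilon))^2d\phi\le C\epsilon^2\int_0^\epsilon\phi^{d-2}g'^2d\phi.
\]
So $[0,\epsilon]$ contributes at most $C\epsilon^{-1-\alpha}g(\epsilon)^2+C\mathcal N$. Altogether,
\[
\mathcal D/\mathcal N\le C\big(\epsilon^{-1-\alpha}/J_\epsilon+\log(e/\epsilon)\big).
\]
We have $J_\epsilon\asymp1$ for $\alpha<1$ and $J_\epsilon\asymp\log(e/\epsilon)$ for $\alpha=1$. In both cases the first term dominates, so $\lambda_c\ge\epsilon^{1+\alpha}J_\epsilon/C$. This matches the upper bound. $\Box$

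\end{document}
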